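# How fast can the Pollard–Yang aggregation chain mix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard and Yang (2019) (= PY) built a Metropolis–Hastings chain for an exponentially weighted aggregate of least squares fits, with $p$ candidate variables of which at most $s$ are active. They assumed a lower bound $\nu$ on sparse eigenvalues, a beta-min condition, bounds on the noise and a good starting set. They obtained a mixing time of order $ps^2\log p$. Later general methods give $ps\log p$.

This note determines the worst case under the same assumptions, up to a logarithm, for large $s$, $p\ge 6s$ and temperature at least one. The relaxation time is always of order $p$, and the mixing time is at most of order $p\min\{\nu^{-2}\log s,\ s/\log\log s\}$. For suitable tuning constants and sample size, and for each $\nu$ between a multiple of $(\log s)/s$ and a small constant, we construct a design whose mixing time is at least of order $p\min\{\nu^{-2},\ s/\log s\}$.

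## 1 Introduction

Samplers for sparse regression often walk on the subsets of $[p]$, adding or deleting one variable at a time. A typical proof of rapid mixing shows that the target $\pi$ has a single mode: each state other than the true support $T$ has a far more probable neighbor. One might then guess that the chain only has to propose each wrong coordinate a few times, which would take about $p\log s$ steps. The published bounds are much larger.

Yang, Wainwright and Jordan (2016) (= YWJ) used the path method to obtain a polynomial bound for Bayesian variable selection. PY adapted their argument to the aggregation estimators of Rigollet and Tsybakov (2012). The PY chain starts at a preliminary estimate $\widehat T$, and jumps back there if the current set becomes too large. PY bounded its relaxation time by $60ps$ and its mixing time $\tau$ by $O(ps^2\log p)$. Neither bound involves the sparse eigenvalue $\nu$.

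Zhou and Chang (2023, Theorem 2) showed that the path length can be removed from bounds of this kind. Atchadé (2021) and Chang and Zhou (2024, Theorem 4) treated warm starts. For the PY problem these ideas give a relaxation time of order $p$ and $\tau=O(ps\log p)$, the best bound we know of. Other work changes the algorithm. Zhou et al. (2022) use informed proposals, and Kumar et al. (2025, 2026) sample from spike-and-slab posteriors for random designs with no beta-min condition. The slow mixing example of YWJ rests on a bottleneck, which the PY assumptions rule out.

We show that the guess $p\log s$ is wrong and that little room for improvement remains. Take $s$ large, $p\ge 6s$ and temperature $\beta\ge1$. Theorem 2 shows that the PY assumptions imply
$$\tau\le Cp\min\{\nu^{-2}\log s,\ s/\log\log s\}.$$
Theorem 1 constructs problems that satisfy the same assumptions, for suitable tuning constants, $n\ge Cs\log p$ and $C(\log s)/s\le\nu\le1/C$, with
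$$\tau\ge C^{-1}p\min\{\nu^{-2},\ s/\log s\}.$$
Thus the best bound that is free of $\nu$ lies between $ps/\log s$ and $ps/\log\log s$. For each $\nu$ in the stated range the two bounds differ by a factor $O(\log s)$, which we have not been able to remove. The lower bound is specific to the PY chain, and it uses the fact that PY's main theorems impose no upper bound on sparse eigenvalues.

The beta-min condition makes an example hard to find. Whenever true variables are missing, it forces the chain to add one of them about every $p$ steps. In our example only $O(\log s)$ true variables are missing during the slow period, so they must be deleted again and again, by moves that increase $\pi$. We arrange the false variables into small machines that do this work. The example is in the spirit of the lower bounds for random pivot rules (Friedmann, Hansen and Zwick, 2011) and for Wolfe's algorithm (De Loera, Haddock and Rademacher, 2020), although it uses neither construction.

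## 2 Mixing times and relative entropy

Let $P$ be a transition matrix that is reversible with respect to $\pi$. Write $Z_0,Z_1,\dots$ for the lazy chain, which has matrix $\widetilde P=(I+P)/2$ and a fixed initial state. Write $\mu_k$ for the distribution of $Z_k$. Define
$$\tau=\min\{k:\|\mu_k-\pi\|_{\rm TV}\le1/4\},\qquad
\operatorname{gap}(P)=\inf_f\frac{\sum_{\{S,S'\}}\pi(S)P(S,S')\,(f(S)-f(S'))^2}{\operatorname{var}_\pi f}.$$
The relaxation time is $1/\operatorname{gap}(P)$. Reversibility gives
$$\mu_k(S)\le\pi(S)/\pi(Z_0).\tag{1}$$

The usual bound on $\tau$ multiplies the relaxation time by $\log(1/\pi(Z_0))$. We will do better by tracking relative entropy. Define two distributions on pairs of states,
$$\mathbb P_k(S,S')=\mu_k(S)\widetilde P(S,S'),\qquad \mathbb Q_k(S,S')=\mu_{k+1}(S')\widetilde P(S',S).$$
Their ratio equals $(\mu_k/\pi)(S)$ divided by $(\mu_{k+1}/\pi)(S')$. The Donsker–Varadhan inequality and the bound $\log x\le x-1$ therefore give, for every function $\varphi$ on pairs,
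$$\mathrm{KL}(\mu_k\|\pi)-\mathrm{KL}(\mu_{k+1}\|\pi)=\mathrm{KL}(\mathbb P_k\|\mathbb Q_k)\ge\mathbb P_k\varphi-\mathbb Q_k(e^\varphi-1).\tag{2}$$

## 3 The Pollard–Yang chain

We observe $Y=X\theta+\varepsilon$, where $X$ is $n\times p$ and the support $T$ of $\theta$ has at most $s$ elements. Write $\Phi_S$ for the projection onto the span of the columns indexed by $S$. The aggregation weights are
$$\pi(S)\propto\exp\Big(-D|S|\log p-\frac{\|(I-\Phi_S)Y\|^2+2\operatorname{trace}\Phi_S+4n\mathbf 1\{|S|>4s\}}{\beta}\Big).$$
Put $\mathbb K=\{S:|S|\le3s\}$. A *flip* adds or deletes one variable. The proposal matrix $R$ is defined by three rules.

- From a state in $\mathbb K\setminus\{\widehat T\}$, propose a uniformly chosen flip.
- From a state outside $\mathbb K$, propose either $\widehat T$ or a uniformly chosen flip, with equal probabilities.
- From $\widehat T$, propose either a uniformly chosen flip or a jump, with equal probabilities. A jump picks a size uniformly from $\{3s+1,\dots,p\}$, then a uniformly chosen set of that size.

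The chain starts at $Z_0=\widehat T$, and $P(S,S')=\min\{R(S,S'),\ R(S',S)\pi(S')/\pi(S)\}$ for $S'\neq S$.

PY made the following assumptions, for positive $\nu$, $L$ and $c$.

**(A1)** Each column of $X$ has length $\sqrt n$, and $\|X_Sw\|^2\ge n\nu\|w\|^2$ for all $w$ whenever $|S|\le6s$.

**(A2)** $\theta_j^2\ge8\beta D\log p/(n\nu^2)$ for each $j\in T$.

**(A3)** $D\ge4+(4L+2c)/\beta$.

Their conclusions hold at every point of the event $\mathcal H_n=\mathcal A_n\cap\mathcal E_n\cap\{\|\varepsilon\|^2\le2n\}$, where
$$\mathcal A_n=\big\{|\widehat T|\le2s,\ \|(I-\Phi_{\widehat T})X\theta\|^2\le cs\log p\big\},$$
$$\mathcal E_n=\big\{\langle(I-\Phi_S)X_j,\varepsilon\rangle^2\le nL\nu\log p\ \text{ whenever } |S|<6s,\ j\notin S\big\}.$$
So will ours. Throughout we also assume that $\beta\ge1$, that $p\ge6s$, and that $s$ exceeds a universal constant.

**A change of scale.** Put $\Lambda=\beta D\log p+2$ and $\Theta=\Lambda/\beta$. Then $\Lambda\ge100$ and $\Theta\ge4\log p$. Define
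$$x=X/\sqrt n,\qquad b=\theta\sqrt{n/\Lambda},\qquad \xi=\varepsilon/\sqrt\Lambda,\qquad y=xb+\xi .$$
We can write $\pi(S)\propto e^{-\Theta H(S)}$, where
$$H(S)=\|(I-\Phi_S)y\|^2+|S|\qquad\text{for }|S|\le4s.$$
On $\mathcal H_n$ the larger sets have $H(S)\ge0.98|S|+\|\xi\|^2$. With $\lambda=L\log p/\Lambda$ and $\gamma=c\log p/\Lambda$, assumptions (A2) and (A3) imply
$$|b_j|\ge2.8/\nu\ \text{ for } j\in T,\qquad \lambda+\gamma/2\le1/4-(\log p)/\Theta.\tag{3}$$

Suppose $j\notin S$ and $|S|<6s$, and put $x_j^\perp=(I-\Phi_S)x_j$. By (A1), $\sqrt\nu\le\|x_j^\perp\|\le1$. On $\mathcal E_n$, adding $j$ reduces $\|(I-\Phi_S)y\|^2$ by
$$\Big(\frac{\langle x_j^\perp,xb\rangle}{\|x_j^\perp\|}+\zeta\Big)^2=\big(\hat b_j\|x_j^\perp\|+\zeta\big)^2,
\qquad |\zeta|\le\frac{\sqrt{\nu\lambda}}{\|x_j^\perp\|}\le\sqrt\lambda\le\frac12 .\tag{4}$$
Here $\zeta=\langle x_j^\perp,\xi\rangle/\|x_j^\perp\|$, and $\hat b_j$ is the coefficient of $x_j$ in the least squares fit of $xb$ on $S\cup\{j\}$.

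If $S\in\mathbb K$ and $S'$ differs from $S$ by a flip, then $R(S,S')$ and $R(S',S)$ both lie in $[1/(2p),1/p]$. Hence
$$P(S,S')\le p^{-1}\min\{1,e^{-\Theta(H(S')-H(S))}\},\qquad P(S,S')\ge\frac1{2p}\ \text{ if }H(S')\le H(S).\tag{5}$$

Call a flip *steep* if it lowers $H$ by at least $1/2$. For $S\in\mathbb K$, let $\Delta(S)$ be the sum of the decreases in $H$ over all steep flips from $S$. Put $\Delta=0$ outside $\mathbb K$. Also write
$$B=T\setminus S,\qquad F=S\setminus T,\qquad r=r(S)=\|(I-\Phi_S)xb\|^2 .$$

**Lemma 1.** *Under (A1)–(A3), on $\mathcal H_n$, the first four statements hold for each $S\in\mathbb K$.*

1. *If $B\ne\emptyset$, then adding some element of $B$ lowers $H$ by at least $1$, and $\Delta(S)\ge r^2/(10\|b_B\|^2)\ge\nu r/10\ge\nu^2\|b_B\|^2/10$.*
2. *$H(S)-H(T)\le1.36r+|F|\le270\,\Delta(S)/\nu^2$.*
3. *With at most $2\nu r$ exceptions, deleting an element of $S\cap T$ raises $H$ by at least $1$.*
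4. *If $B=\emptyset$, then deleting an element of $F$ lowers $H$ by at least $3/4$, and each other flip raises $H$ by at least $3/4$.*
5. *For $S\notin\mathbb K$ we have $\pi(S)\le p^{-4|S|/3}\pi(\widehat T)$. Consequently $\pi(\mathbb K^c)\le p^{-s}\pi(\widehat T)$.*

The proof is in Section 5. Part 5, reversibility and (1) give
$$P(\widehat T,\mathbb K^c)\le p^{-s}\qquad\text{and}\qquad\mu_k(\mathbb K^c)\le p^{-s}\ \text{ for all }k.\tag{6}$$

## 4 A lower bound on the mixing time

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose that $s\ge C$, $p\ge6s$, $n\ge Cs\log p$ and $\beta\ge1$, that (A3) holds, and that*
$$D\log p\ge C\log s,\qquad C\,\frac{\beta D}{c}\,\frac{\log s}{s}\le\nu\le\frac1C .$$
*Then there exist $X$ and $\theta$ satisfying (A1) and (A2), with $|T|=s$, and a nonrandom $\widehat T$ satisfying the conditions in $\mathcal A_n$, such that everywhere on $\mathcal H_n$*
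$$\|\mu_k-\pi\|_{\rm TV}\ge1-5/s\qquad\text{for all }k\le C^{-1}p\min\{\nu^{-2},\ s/\log s\}.$$

For example, one may take any $D\ge\max\{C,16\}$, then $L=c=\beta D/8$, and then any $\nu$ in $[8C(\log s)/s,\ 1/C]$. If $\varepsilon\sim N(0,I_n)$ and $D$ is large enough that $L\ge14s/\nu$, a union bound shows that $\mathcal H_n$ has probability at least $1-2p^{-s}-e^{-n/7}$. The bounds in our two theorems do not depend on $D$.

### The machine

Let $\delta$ be the reciprocal of a large integer. Put $W=\delta^{-2}$ and $h=\sqrt\delta/2$. A machine consists of one variable $v$, called the *hub*, and $N$ *cells*. Cell $k$ has a *piston* $u_k$, a *vent* $e_k$, a *latch* $g_k$, and *fuel* variables $d_{k1},\dots,d_{kW}$. With $U=\sum_ku_k$, consider the sum of squares
$$\delta^{-1}(1-\delta U)^2+(hU-v)^2+\sum_{k=1}^N\Big[u_k^2+(1+u_k-e_k-g_k)^2+\sum_{i=1}^W(1-\delta u_k-e_k-d_{ki})^2\Big].\tag{7}$$
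It has the form $\|y^0-x^0w\|^2$, where $w$ lists the variables and there is one coordinate for each square. The column for the hub is a coordinate vector, which we call $f$.

For a set $S$ of machine variables, let $E(S)$ be the minimum of (7) when the variables outside $S$ are held at zero. The *value* of variable $i$ at $S$ is $E(S\setminus\{i\})-E(S\cup\{i\})$. Take a threshold $\vartheta\in[1-1.6\delta,\ 1-1.4\delta]$. Call a flip *legal* if it adds a variable with value above $\vartheta$ or deletes one with value below $\vartheta$. The *load* $\alpha(S)$ is the inner product of $f$ with the residual vector at the minimum.

We will need five types of cell.

| type | piston | vent | latch | number of fuel variables out |
|---|---|---|---|---|
| fresh | out | out | in | $0$ |
| $\mathrm I_l$ | in | out | in | $l\ge0$ |
| $\mathrm{II}_l$ | in | in | in | $l\ge2$ |
| $\mathrm{III}_l$ | in | in | out | $l\ge2$ |
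| spent | out | in | out | $l\ge2$ |

A cell is *active* if its piston is in. A state of the machine is *admissible* if every cell has one of these types and at most one cell is active. The state is *idle* if no cell is active.

**Lemma 2.** *For all small $\delta$, the values at admissible states belong to a finite set that depends only on $\delta$, and the loads lie in $[0,1/\delta]$. Apart from flips of the hub, the legal flips at an admissible state are exactly these:*

- *if the state is idle, add the piston of a fresh cell;*
- *delete a fuel variable from an active or spent cell;*
- *add the vent in type $\mathrm I_l$ with $l\ge2$, delete the latch in type $\mathrm{II}_l$, or delete the piston in type $\mathrm{III}_l$.*

*The value of the hub depends only on the type of the active cell. It is below $\vartheta$ for types $\mathrm I_0$, $\mathrm{II}_l$ and $\mathrm{III}_l$, and for idle states.*

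Thus legal flips preserve admissibility, and they use up the cells one at a time. The *legal process* is the continuous time chain that makes each legal flip at rate one.

Suppose we record only the type of the active cell and whether the hub is in, and we let deletion of a piston lead directly to $\mathrm I_0$. The result is a finite Markov chain that does not depend on $N$. Call it the *cycle chain*. Let $\varpi$ be a stationary distribution for it, and let $\bar\alpha$ be the mean load under $\varpi$.

**Lemma 3.** *For all small $\delta$, we have $\bar\alpha\ge12$.*

Fix such a $\delta$, and fix a $\vartheta$ that is not in the finite set of values. From now on $\delta$, $W$, $\vartheta$ and $\bar\alpha$ are universal constants.

### The design

Rescale the columns of $x^0$ to have unit length, which changes no value and no load. Place $m$ machines in orthogonal subspaces, with targets $y^0_1,\dots,y^0_m$. We require $mN(W+4)\le s$, so that there are at most $s$ machine variables.

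Take new orthonormal directions $o$ and $o_i$, one $o_i$ for each machine variable. Define
$$\tilde x_i=x^0_i+2\sqrt\nu\,o_i,\qquad \tilde y=Mo+\sum_{j=1}^my^0_j\ \text{ with }M^2=\frac{3m\bar\alpha}{\nu},\qquad q=\sum_{\text{hubs }i}\tilde x_i-\frac\nu3\,\tilde y .$$
Let $\Pi$ project onto the orthogonal complement of $q$. Put $x_i=\Pi\tilde x_i/\|\Pi\tilde x_i\|$. Put $b_i=3\|\Pi\tilde x_i\|/(\nu\sqrt\vartheta)$ for each hub, and $b_i=0$ for the other machine variables. Because $\Pi q=0$,
$$\sum_{\text{hubs }i}b_ix_i=\vartheta^{-1/2}\,\Pi\tilde y .\tag{8}$$

These columns span at most $s$ dimensions, which we embed in $\mathbb R^n$. Add $s-m$ *extra* true variables, with orthonormal columns orthogonal to the machine columns and with coefficients $3/\nu$.

The remaining *null* variables have zero coefficients. For their columns, use unit vectors orthogonal to all earlier columns, such that any $6s$ or fewer have a Gram matrix with eigenvalues at least $1/2$. Normalized random sign vectors have this property with positive probability, once the dimension exceeds a constant multiple of $s\log p$ (Baraniuk et al., 2008, Theorem 5.2). Undoing the change of scale gives $X$ and $\theta$.

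Call $S\subset[p]$ *$\eta$-balanced* if it contains all the extra variables and no null variable, each machine is in an admissible state, and the average of the $m$ loads is within $\eta$ of $\bar\alpha$. A machine whose hub is in has zero load. For $\eta<1$, a balanced set therefore cannot contain $T$.

The next two lemmas say that the PY chain follows the legal process at balanced states, and that the legal process stays balanced for a long time. They are proved in Sections 5 and 7.

**Lemma 4.** *There is a universal $\eta\in(0,1)$ such that the following hold if $\nu\le\eta$, $N\le\eta\nu^{-2}$ and $m\ge1/\eta$. Assumptions (A1) and (A2) are satisfied. Each $\eta$-balanced $S$ has $r(S)\le m/(\eta\nu)$. On $\mathcal E_n$, at each such $S$:*

- *each legal flip lowers $H$ by at least $\eta$;*
- *each other flip of a machine variable raises $H$ by at least $\eta$;*
- *each flip of an extra or null variable raises $H$ by at least $3/4$.*

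**Lemma 5.** *For that $\eta$, there is a universal $a\in(0,1)$ such that the following holds if $N\ge1/a$ and $m\ge a^{-1}\log s$. There is an $\eta$-balanced set $\widehat T$ from which $m$ independent legal processes remain $\eta$-balanced throughout $[0,aN]$, with probability at least $1-1/s$.*

**Proof of Theorem 1.** Choose
$$m=\lceil a^{-1}\log s\rceil,\qquad N=\Big\lfloor\min\Big\{\frac{\eta}{\nu^2},\ \frac{s}{m(W+4)}\Big\}\Big\rfloor .$$
Both lemmas apply if $C$ is large. Each balanced set has at most $2s$ elements. Moreover
$$\|(I-\Phi_{\widehat T})X\theta\|^2=\Lambda\, r(\widehat T)\le\Lambda m/(\eta\nu)\le cs\log p,$$
by the lower bound on $\nu$. Thus $\mathcal A_n$ holds.

Consider an ideal discrete time chain that starts at $\widehat T$ and makes each legal flip with probability $1/(2p)$ per step. Run at the points of a Poisson process with rate $2p$, it becomes $m$ independent legal processes. By Chebyshev's inequality, $[0,aN]$ contains fewer than $apN$ points with probability at most $2/(apN)\le1/s$. The ideal chain is therefore balanced for its first $apN$ steps with probability at least $1-2/s$. That remains true if we slow it by halving the probabilities for its first move.

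While the slowed chain stays balanced, each move lowers $H$, so it does not return to $\widehat T$. By Lemma 4, the lazy PY chain makes each legal flip with exactly the same probability as the slowed chain. By (5) and (6), its other moves have total probability at most $(s/p)e^{-\eta\Theta}+2p^{-3}$ per step. Over $apN\le ps$ steps these probabilities sum to at most $2/s$, because $\Theta\ge C\log s$.

Coupling the two chains gives $\mu_k(T)\le4/s$ for $k\le apN$. Theorem 2, whose proof uses only Sections 2 and 3, gives $\pi(T)\ge1-2p^{-2}\ge1-1/s$. ∎

## 5 Proofs of technical lemmas

**Proof of Lemma 1.** The estimates for single flips follow the usual analysis of stepwise selection, as in Zhang (2011), YWJ and PY. Let $\hat b$ be the coefficient vector for the least squares fit of $xb$ on $S$. For $|S|\le5s$, assumption (A1) gives
$$r\ge\nu\|\hat b-b\|^2\ge\nu\|b_B\|^2.\tag{9}$$

*Part 1.* For $j\in B$ put $\psi_j=\langle(I-\Phi_S)x_j,xb\rangle$. Then $r=\sum_{j\in B}\psi_jb_j$, so that
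$$\|\psi\|\ge r/\|b_B\|\ge\nu\|b_B\|\ge2.8\sqrt{|B|}.$$
The indices with $|\psi_j|\ge2$ therefore contribute at least a fraction $1-4/2.8^2>0.4$ of $\|\psi\|^2$. By (4), adding such an index lowers $H$ by at least $(|\psi_j|-\frac12)^2-1\ge\psi_j^2/4\ge1$. These additions contribute at least $\|\psi\|^2/10$ to $\Delta(S)$. Now use (9).

*Part 2.* Expand
$$\|(I-\Phi_S)y\|^2=r+2\sum_{j\in B}b_j\langle(I-\Phi_S)x_j,\xi\rangle+\|\xi\|^2-\|\Phi_S\xi\|^2 .$$
The cross term is at most $\|b_B\|_1\le\nu\|b_B\|^2/2.8\le0.36r$ in absolute value. Each addition to a set of size less than $6s$ increases $\|\Phi_S\xi\|^2$ by $\zeta^2\le\lambda$. Hence, if $S$ and $S'$ have at most $4s$ elements each and $|S\cup S'|\le6s$,
$$H(S)-H(S')\le1.36\,r(S)+\lambda|S'\setminus S|+|S|-|S'|.\tag{10}$$
The choice $S'=T$ gives the first inequality.

By (9), all but at most $25r/\nu$ elements of $F$ have $|\hat b_j|\le1/5$. By (4), deleting one of them lowers $H$ by at least $1-0.7^2>1/2$. Thus
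$$\Delta(S)\ge\nu r/10+\tfrac12(|F|-25r/\nu)_+ .$$
The second inequality follows, because $1.36r+|F|\le27r/\nu+(|F|-25r/\nu)_+$.

*Part 3.* By (9), at most $2\nu r$ indices have $|\hat b_j-b_j|>0.8/\nu$. Each other $j$ in $S\cap T$ has $|\hat b_j|\ge2/\nu$. By (4), its deletion raises $H$ by at least $(3/2)^2-1$.

*Part 4.* Here $r=0$, so the fitted coefficient of any false variable is zero. Use (4) for the false variables and part 3 for the true ones.

*Part 5.* We have $r(\widehat T)\le\gamma s$. For $3s<|S|\le4s$, apply (10) to the pair $(\widehat T,S)$ to get
$$H(S)-H(\widehat T)\ge(1-\lambda)|S|-2s-1.36\gamma s\ge|S|\,(1/3-\lambda-\gamma/2).$$
The last bound also holds for $|S|>4s$, because $H(S)\ge0.98|S|+\|\xi\|^2$ and $H(\widehat T)\le2s+1.36\gamma s+\|\xi\|^2$. By (3),
$$\Theta\,(H(S)-H(\widehat T))\ge|S|(\Theta/12+\log p)\ge\tfrac43|S|\log p .$$
Finally, $\sum_{k>3s}\binom pkp^{-4k/3}\le p^{-s}$. ∎

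**Proof of Lemma 2.** Put $\rho=\delta$ if the hub is in and $\rho=5\delta/4$ if it is out. Put $u_\circ=1/(1+\rho)$. For small $\delta$,
$$u_\circ\ge1-1.25\delta>\vartheta,\qquad(1-\delta u_\circ)^2=1-2\delta+O(\delta^2)<\vartheta.\tag{11}$$
Minimize (7) over the included variables other than pistons, and drop the constant $\delta^{-1}$. What remains is $\rho U^2-2U$ plus one term for each cell. As a function of the piston coefficient $u$, that term is

- $u^2$ for a fresh cell or type $\mathrm{II}_l$;
- $u^2+l(1-\delta u)^2$ for type $\mathrm I_l$;
- $\kappa_lu^2$, where $\kappa_l=1+(1+\delta)^2l/(l+1)$, for a spent cell or type $\mathrm{III}_l$.

For $l\ge2$ we have $5/3\le\kappa_l\le2+3\delta$. Write the term for the active cell as $\kappa u^2-2\omega u$ plus a constant, and note that $\kappa\ge1$. The optimal coefficient for its piston is
$$u^*=\frac{1+\omega}{\kappa+\rho}\in[0.49,\ 1/\delta].$$
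The load is $hu^*$ if the hub is out and a cell is active. Otherwise it is zero.

*Inactive cells, apart from their pistons.* These variables do not interact with the rest of the machine. In a fresh cell the vent has value $0$, while the latch and each fuel variable have value $1$. In a spent cell the vent has value $l+1$, while the latch and each fuel variable have value $0$.

*Pistons of inactive cells.* At an idle state, a fresh piston has value $u_\circ>\vartheta$ and a spent piston has value $1/(\kappa_l+\rho)\le3/5$. If another cell is active, a piston whose own term is $\kappa'u^2$, with $\kappa'\ge1$, has value
$$\frac{(1-\rho u^*)^2}{\kappa'+\rho\kappa/(\kappa+\rho)}\le\frac{(1-0.49\delta)^2}{1+0.99\delta}=1-1.97\delta+O(\delta^2)<\vartheta .$$
Here we used $-1/4\le1-\rho u^*\le1-0.49\delta$.

*Type $\mathrm I_l$.* The minimum equals $A_l-u_\circ$, where
$$A_l=\frac{l(1-\delta u_\circ)^2}{1+l\delta^2u_\circ}.$$
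The fuel values are increments of $A_l$. They are at most $(1-\delta u_\circ)^2$, which is below $\vartheta$ by (11). The vent has value $A_l$, which is below $\vartheta$ for $l\le1$ and above $1.9$ for $l\ge2$. The piston has value $l-A_l+u_\circ\ge u_\circ$. The latch has value
$$\frac{(1+u^*)^2}{1+1/(\kappa+\rho)}\ge\frac{1.49^2}{2}>1 .$$

*Type $\mathrm{II}_l$.* The minimum equals $-u_\circ$. The fuel values are $0$, the vent has value $A_l$, and the piston has value $u_\circ$. The latch has value $u_\circ-1/(\kappa_l+\rho)\le0.51$.

*Type $\mathrm{III}_l$.* The minimum equals $-1/(\kappa_l+\rho)$. The piston has value at most $3/5$. The latch and the fuel variables have values at most $0.51$. Deleting the vent gives a subset of a state of type $\mathrm I_l$, so the vent has value at least $A_l-0.51>1$.

*The hub.* Its value is zero at idle states. Otherwise it is
$$(1+\omega)^2\Big(\frac1{\kappa+\delta}-\frac1{\kappa+5\delta/4}\Big),$$
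which is at most $\delta/4$ when $\omega=0$.

These calculations cover every variable, and none of them involves $N$. ∎

**Proof of Lemma 3.** Drive the cycle chain by independent rate one Poisson clocks for the piston, the vent, the latch, the hub and the $W$ fuel variables. When a clock rings, make the corresponding flip if it is legal. Consider the event that

- at least half of the fuel clocks ring in $[0,1]$, and at least half ring in $[4,5]$;
- the vent clock rings in $[1,2]$, and the latch and hub clocks ring in $[2,3]$;
- the first ring of the piston clock falls in $[3,4]$;
- the vent and hub clocks are silent in $[3,5]$.

Because $1-e^{-1}>1/2$, its probability is at least some $p_0>0$ that does not depend on $\delta$, once $\delta$ is small.

On this event, whatever the initial state, at time $3$ the type is $\mathrm{III}_l$ and the hub is out. At time $5$ the type is $\mathrm I_l$ with $l\ge W/2$, and the hub is still out. Then
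$$u^*=\frac{1+l\delta}{1+\rho+l\delta^2}\ge\frac1{5\delta},$$
so the load is at least $1/(10\sqrt\delta)$. Loads are nonnegative, so stationarity gives $\bar\alpha\ge p_0/(10\sqrt\delta)$. ∎

**Proof of Lemma 4.** All implied constants are universal. We may decrease $\eta$ as the proof proceeds.

*The assumptions.* Let $w$ be indexed by the machine variables, and let $\mathbf 1$ be the indicator vector of the hubs. Keep only the coordinates along the $o_i$ and $o$ to get
$$\|\Pi\tilde xw\|^2=\min_z\|\tilde xw-zq\|^2\ge\min_z\big\{4\nu\|w-z\mathbf 1\|^2+z^2\nu m\bar\alpha/3\big\}.$$
By Lemma 3 the second term is at least $4\nu\|z\mathbf 1\|^2$, so the minimum is at least $2\nu\|w\|^2$. As $\|\Pi\tilde x_i\|^2\le1+4\nu\le2$, assumption (A1) follows.

The $m$ vectors $\tilde x_i$ for the hubs are orthogonal, with equal lengths and equal inner products with $q$. Bessel's inequality gives $\|\Pi\tilde x_i\|^2\ge1-1/m$ for each of them. For $m\ge9$ we therefore have $b_i^2\ge8/\nu^2$ on $T$, which implies (A2).

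*A formula for $r$.* Suppose $S$ contains all the extra variables and no null variable. Write $S_j$ for its part in machine $j$, and put $t=1+\nu z/3$. By (8),
$$\vartheta\,r(S)=\min_z\Psi_S(z),\qquad\Psi_S(z)=t^2M^2+\sum_{j=1}^m\min_w\big\{\|ty^0-zf-x^0w\|^2+4\nu\|w+z\mathbf 1_v\|^2\big\}.$$
The $j$th inner minimum runs over vectors $w$ supported on $S_j$, and $\mathbf 1_v$ indicates the hub. The function $\Psi_S$ is a convex quadratic. Thus the machines interact only through the scalar $z$.

Now let $S$ be balanced, and let $i$ be a machine variable. Consider a cell that is inactive and does not contain $i$. Its piston is out, so it splits off from the inner minimization for both $S\setminus\{i\}$ and $S\cup\{i\}$. Such a cell is fitted exactly when $\nu=0$. Its contribution is therefore $t^2$ times a number of size $O(\nu)$ that does not depend on $z$.

What remains of each machine is a ridge regression involving the hub and at most two cells. There are only finitely many such configurations. For $|z|\le1$, comparison with a least squares solution shows that the ridge solution is $O(1)$, and that the minimum is within $O(\nu)$ of its value at $\nu=0$.

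Write $V$ for the value of $i$ and $\alpha_j$ for the load of machine $j$. Write $\sigma_j$ for the squared distance from $f$ to the span of the columns of $x^0$ in $S_j$. We conclude that $\Psi_S(0)=M^2+O(m+mN\nu)=O(m/\nu)$, which gives the bound on $r(S)$. We also conclude, for $|z|\le1$, that
$$\Psi_{S\setminus\{i\}}(z)-\Psi_{S\cup\{i\}}(z)=V+O(\nu+|z|),\tag{12}$$
$$\Psi_S(z)-\Psi_S(0)=2z\Big(m\bar\alpha-\sum_j\alpha_j\Big)+z^2\sum_j\sigma_j+O(m\nu+mN\nu^2).\tag{13}$$
The term $2zm\bar\alpha$ comes from $(t^2-1)M^2$.

*The minimizing $z$ is small.* Choose $\eta_0\in(0,1/4]$ so that $|V/\vartheta-1|\ge3\eta_0$ for every possible value $V$. Choose $z_0\in(0,1]$ so that the error in (12) is at most $\vartheta\eta_0$ whenever $\nu\le z_0$ and $|z|\le z_0$.

The average load exceeds $2$ and each load is at most $1/\delta$, so at least $2\delta m$ hubs are out. If the hub of machine $j$ is out, then $\sigma_j=1$ at an idle state. With an active cell,
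$$\sigma_j=\min_u\{(1+hu)^2+(\kappa+\delta)u^2\}\ge1/2 .$$
Hence $\sum_j\sigma_j\ge\delta m$. For small $\eta$, equation (13) now gives
$$\Psi_S(\pm z_0)-\Psi_S(0)\ge m(\delta z_0^2-O(\eta))\ge m\delta z_0^2/2 .$$
By (12), flipping $i$ changes the left side by $O(1)$. It stays positive because $m\ge1/\eta$. By convexity, both $\Psi_{S\setminus\{i\}}$ and $\Psi_{S\cup\{i\}}$ are minimized in $[-z_0,z_0]$. It follows from (12) that
$$V':=r(S\setminus\{i\})-r(S\cup\{i\})\qquad\text{satisfies}\qquad|V'-V/\vartheta|\le\eta_0 .$$
It also follows that the fitted coefficient $\hat b_i$ on $S\cup\{i\}$ is $O(1)$. Indeed, it equals $\vartheta^{-1/2}\|\Pi\tilde x_i\|w_i$, where $w$ is the ridge solution at the minimizing $z$.

*The noise.* In the notation of (4), $V'=\hat b_i^2\|x_i^\perp\|^2$ and
$$H(S\setminus\{i\})-H(S\cup\{i\})=(\sqrt{V'}\pm\zeta)^2-1 .$$
If $V'\le1/16$, then $V<\vartheta$ and the right side is at most $9/16-1$.

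If $V'>1/16$, then $\|x_i^\perp\|$ is bounded away from zero, so that $\zeta=O(\sqrt\nu)$. For small $\eta$ the right side is then within $2\eta_0$ of $V/\vartheta-1$.

In both cases the difference has the sign of $V-\vartheta$ and absolute value at least $\eta_0\ge\eta$.

Finally, a null variable has fitted coefficient $0$. An extra variable has fitted coefficient $3/\nu$ and $\|x_i^\perp\|=1$. Equation (4) gives the last assertion. ∎

## 6 An upper bound on the mixing time

The spectral gap bound in the next theorem is essentially that of Zhou and Chang (2023). We include a proof because the PY chain has jumps, and because the bound shows that Theorem 1 is not caused by a bottleneck.

**Theorem 2.** *There is a universal constant $C$ with the following property. Suppose that $s\ge C$, $p\ge6s$ and $\beta\ge1$, and that (A1)–(A3) hold. Then, on $\mathcal H_n$,*
$$\pi(T)\ge1-2p^{-2},\qquad \frac p2\le\frac1{\operatorname{gap}(P)}\le3p,\qquad\tau\le Cp\min\Big\{\frac{\log s}{\nu^2},\ \frac{s}{\log\log s}\Big\}.$$

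**Proof.**

**The spectral gap.** For $S\in\mathbb K\setminus\{T\}$, let $\mathcal G(S)$ be the result of a flip that lowers $H$ by at least $3/4$. Lemma 1 provides such a flip. For $S\notin\mathbb K$ put $\mathcal G(S)=\widehat T$.

We always have $P(S,\mathcal G(S))\ge1/(2p)$. For $S\in\mathbb K$ this is (5). For $S\notin\mathbb K$ it follows from part 5 of Lemma 1 and the bound $R(\widehat T,S)\ge\frac12p^{-|S|-1}$.

For each $S'$,
$$\pi\{S:\mathcal G(S)=S'\}\le(p\cdot p^{-3}+p^{-s})\,\pi(S')\le2p^{-2}\pi(S').\tag{14}$$
Summing over $S'$ gives the bound on $\pi(T)$.

Let $f$ be a function with $f(T)=0$, and take $L^2(\pi)$ norms over the states other than $T$. By (14),
$$\|f\|\le\|f-f\circ\mathcal G\|+\|f\circ\mathcal G\|\le\|f-f\circ\mathcal G\|+(\sqrt2/p)\|f\|.$$
The edges $\{S,\mathcal G(S)\}$ are distinct, because $\mathcal G$ increases $\pi$. Hence
$$\operatorname{gap}(P)\ge\frac{(1-\sqrt2/p)^2}{2p}\ge\frac1{3p}.$$
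For the reverse bound, test with the indicator of a state $T\cup\{j\}\neq\widehat T$, where $j\notin T$. That state has probability at most $2p^{-2}$. By part 4 of Lemma 1, it is left with probability at most $p^{-1}+p^{-3}$.

**Reduction to covering $T$.** Let $k^*$ be the first $k$ for which $\mu_k\{S\in\mathbb K:S\supseteq T\}\ge4/5$.

From a state in that set, each false variable is deleted with probability at least $1/(4p)$ per step. All other moves together have probability at most $2p^{-3}$. After $\lceil8p\log s\rceil$ further steps the chain is at $T$, except with conditional probability $O(1/s)$. Thus $\tau\le k^*+\lceil8p\log s\rceil$.

For $k<k^*$, inequality (6) shows that the states in $\mathbb K$ with $B\neq\emptyset$ have $\mu_k$-measure at least $1/6$. In particular $\mu_k\Delta\ge1/6$.

**The decrease in entropy.** Put $K_k=\mathrm{KL}(\mu_k\|\pi)/\Theta$. Part 2 of Lemma 1 gives $K_0\le3s$.

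In (2), take $\varphi(S,S')=\Theta(H(S)-H(S'))/4$ for steep flips from $S\in\mathbb K$, and $\varphi=0$ otherwise. By (5), $\mathbb P_k\varphi\ge\Theta\,\mu_k\Delta/(16p)$. For a steep flip, reversibility gives
$$\widetilde P(S',S)\,e^{\varphi(S,S')}\le p^{-1}e^{-3\Theta/8}\le p^{-5/2}.$$
Each $S'$ has $p$ neighbors, so $\mathbb Q_k(e^\varphi-1)\le p^{-3/2}$. As $p$ is large, it follows that
$$K_k-K_{k+1}\ge\frac{\mu_k\Delta}{20p}\qquad\text{for }k<k^*.\tag{15}$$

**The bound involving $\nu$.** Inside $\mathbb K$ use $\log(\mu_k/\pi)\le\log(1/\pi)$ and part 2 of Lemma 1. Outside $\mathbb K$ use (1) and (6). Together they give $K_k\le270\,\mu_k\Delta/\nu^2+1$.

For $k<k^*$ we therefore have $1+K_k\le282\,\mu_k\Delta/\nu^2$. By (15),
$$1+K_{k+1}\le\Big(1-\frac{\nu^2}{5640p}\Big)(1+K_k).$$
Relative entropy is nonnegative, so $k^*\le5640\,p\nu^{-2}\log(1+3s)$.

**The bound free of $\nu$.** Inequality (15) already gives $k^*=O(ps)$. To do better, we show that the chain must either lose entropy quickly or have a chance to cover $T$.

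Put $J=\lfloor\log\log s\rfloor$. Define $G_{J+1}=0$, $G_J=1$, and $G_{i-1}=50J^2G_i^2$ for $1\le i\le J$. For large $s$,
$$G_0\le(50J^2)^{2^J}\le\sqrt s .$$
Give a state $S$ the level $i=\min\{\lceil\nu^2\|b_B\|^2\rceil,\ J+1\}$, and put $G(S)=G_i$. Define
$$\Gamma=\Delta/J+p\,(\widetilde PG-G).$$
There are three cases for $S\in\mathbb K$.

(a) At level $J+1$ we have $G(S)=0$ and $\Delta(S)\ge J/10$. Thus $\Gamma(S)\ge1/10$.

(b) At a level $i$ with $1\le i\le J$, part 1 of Lemma 1 gives $\Delta(S)\ge(\nu r)^2/(10J)$. It also gives an addition, made with probability at least $1/(4p)$, which lowers the level. The level can rise only through a jump or the deletion of a true variable. By part 3, (5) and (6), those moves have total probability at most $(2\nu r+1)/p$. Hence
$$\Gamma(S)\ge\frac{(\nu r)^2}{10J^2}+\frac{G_{i-1}-G_i}{4}-(2\nu r+1)G_i\ge\frac{G_{i-1}}4-\frac54G_i-10J^2G_i^2\ge1 .$$

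(c) At level $0$, part 4 gives $\Gamma(S)\ge-2p^{-2}G_0$.

Outside $\mathbb K$ we have $\Gamma\ge-pG_0$. With (6), these bounds give $\mu_k\Gamma\ge1/100$ for $k<k^*$. Sum over $k<k^*$ and use (15) to get
$$k^*/100\le20pK_0/J+pG_0\le60ps/J+p\sqrt s .\qquad∎$$

## 7 Choice of initializer

It remains to find the starting set for Theorem 1. The machines have to be out of phase with one another, so we choose their phases at random.

**Proof of Lemma 5.** Start the machines independently. In each machine make one cell active and all the others fresh. Draw the type of the active cell and the status of the hub from $\varpi$. Take $a\le1/32$, and consider one machine at a time $t\le2aN$.

*The machine is rarely idle.* Cells become spent at rate at most one. The number spent by time $t$ is therefore dominated by a Poisson variable with mean $N/16$. By Chebyshev's inequality, fewer than $N/2$ cells are fresh with probability at most $1/N$.

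Let $\iota(t)$ be the probability that the machine is idle and has at least $N/2$ fresh cells. That set of states is entered at rate at most one and left at rate at least $N/2$. Thus $\iota'\le1-N\iota/2$ and $\iota(0)=0$, which gives $\iota\le2/N$. The machine is idle at time $t$ with probability at most $3/N$.

*The mean load stays near $\bar\alpha$.* Let $\chi_t$ record the type of the active cell and the status of the hub, with an idle state recorded as $\mathrm I_0$. The transition rates of $\chi_t$ agree with those of the cycle chain, with one exception. The move from $\mathrm I_0$ to $\mathrm I_1$, which has rate $W$, is suspended while the machine is idle.

Let $\mathcal L$ be the generator of the cycle chain, and let $\phi$ be a function on its states with $|\phi|\le1$. Dynkin's formula, applied to $(e^{(t-u)\mathcal L}\phi)(\chi_u)$ for $0\le u\le t$, gives
$$|\mathbb E\phi(\chi_t)-\varpi\phi|\le2W\int_0^t\mathbb P\{\text{idle at time }u\}\,du\le12Wa .$$
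The load lies in $[0,1/\delta]$, and it is determined by $\chi_t$ unless the machine is idle. Its mean at time $t$ is therefore within $(12W+3)a/\delta$ of $\bar\alpha$. Choose $a$ so that this is at most $\eta/2$.

*The average load stays near $\bar\alpha$.* The machines are independent. By Hoeffding's inequality, the state is unbalanced at a given $t\le2aN$ with probability at most
$$2\exp(-m\eta^2\delta^2/2)\le2s^{-4},$$
provided $a$ is small enough. The expected time spent at unbalanced states during $[0,2aN]$ is then at most $4aNs^{-4}$.

The total jump rate is at most $s$. Once an unbalanced state is reached, it is held for time $1/s$ with probability at least $e^{-1}$. The probability of reaching one by time $aN$ is thus at most $4eaNs^{-3}\le1/s$.

Some initial state has conditional failure probability at most $1/s$, and that state is necessarily balanced. Together with the extra variables, it is the required $\widehat T$. ∎

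## References

Atchadé, Y. F. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM Journal on Mathematics of Data Science* 3, 854–872.

Baraniuk, R., M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28, 253–263.

Chang, H. and Q. Zhou (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

De Loera, J. A., J. Haddock and L. Rademacher (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing* 49, 138–169.

Friedmann, O., T. D. Hansen and U. Zwick (2011). Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 283–292.

Kumar, S., P. Sarkar, K. Tian and Y. Zhu (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

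Kumar, S., P. Sarkar, K. Tian and Y. Zhu (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

Pollard, D. and D. Yang (2019). Rapid mixing of a Markov chain for an exponentially weighted aggregation estimator. arXiv:1909.11773.

Rigollet, P. and A. B. Tsybakov (2012). Sparse estimation by exponential weighting. *Statistical Science* 27, 558–575.

Yang, Y., M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44, 2497–2532.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory* 57, 4689–4708.

Zhou, Q. and H. Chang (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics* 51, 1058–1085.

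Zhou, Q., J. Yang, D. Vats, G. O. Roberts and J. S. Rosenthal (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *Journal of the Royal Statistical Society, Series B* 84, 1751–1784.
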